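\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}

\title{Minimax Estimation of the Spatio-Temporal Monge Alignment\\ to the Exact Wasserstein Barycenter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multivariate signals recorded on different subjects or devices rarely share a distribution. Spatio-Temporal Monge Alignment (\texttt{STMA}) reduces this shift by mapping each signal to the Wasserstein barycenter of the source domains. Its concentration bound, due to Gnassounou et al., covers a single fixed-point iteration for the barycenter and does not improve as domains are added. We construct an estimator of the Monge mapping to the \emph{exact} barycenter and bound its error in operator norm, uniformly over frequencies. With $n_c$ channels, $f$ lags, $n_d$ sources of length $n_\ell$ and a target of length $n_t$, the stochastic error is $\sqrt{fn_c/n_t}+\sqrt{fn_c/(n_dn_\ell)}$ as soon as $n_\ell\gtrsim fn_c$, up to logarithms and powers of the condition number. The second term is smaller by a factor $\sqrt{n_cn_d}$ than the one given by the known Frobenius-norm stability of the barycenter. We prove lower bounds that match, logarithms included, for signals of finite memory. For geometrically decaying correlations, signals of common length $n$ and $n_c+\log n_d\le n^{1-\alpha}$, we show that the minimax rate is $\sqrt{(n_c+\log\log n)\log n/n}$. The estimator solves the barycenter equation over complex matrices, and the proof is a continuation argument that keeps its random solution in the region where the equation is holomorphic.
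\end{abstract}

\section{Introduction}

A predictor trained on one group of recordings often loses accuracy on a new subject or a new device. Domain Adaptation (DA) tries to correct this, preferably without retraining and without keeping the source data. For stationary signals, one solution is to filter every recording so that all of them share the same cross-power spectral density (cross-PSD). This paper asks how accurately that filter can be estimated.

\paragraph{Monge Alignment and its guarantee}
Flamary, Lounici and Ferrari \cite{flamary} bounded the error of the estimated Optimal Transport (OT) mapping between two Gaussian distributions. Mapping signals to a Wasserstein barycenter \cite{agueh} was proposed for independent channels in \cite{cmmn}, and extended to correlated channels by Gnassounou, Collas, Flamary, Lounici and Gramfort \cite{stma} under the name \texttt{STMA}. Their main result \cite[Theorem 12]{stma} assumes that correlations decay like $\rho^{|h|}$. Up to constants depending on the spectra, it states that with probability $1-\delta$
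\begin{equation}\label{eq:old}
\|\widehat A-A^{(1)}\|\lesssim \sum_{h<f}\frac{h\rho^h}{n_\ell}+\frac{\rho^f}{1-\rho}+\max\{\chi,\sqrt\chi\},\qquad \chi=\frac{f\,(n_c+\log(f/\delta))}{n_\ell}.
\end{equation}
Here $A^{(1)}$ maps the target to the result of \emph{one} fixed-point iteration started at the Euclidean mean. It differs from the mapping to the barycenter by an amount that does not vanish with more data.

\paragraph{Estimation of barycenters and spectra}
Operator-norm bounds for cross-PSD estimators are given in \cite{lamperski}, and minimax rates for scalar spectra in \cite{cai,romero}. The difficulty is to pass such bounds through the barycenter, whose quantitative theory is set in the Frobenius norm or the Bures--Wasserstein distance. This is the case for strong convexity \cite{bjl18}, for the concentration of empirical barycenters \cite{kroshnin}, and for dimension-free algorithms \cite{altschuler,afham}. Going from the Frobenius norm to the operator norm costs a factor $\sqrt{n_c}$, and the resulting bound is informative only when $n_\ell\gtrsim fn_c^2$. Limit theorems for barycenters of operators are studied in \cite{santoro,kim}. We know of no finite-sample operator-norm bound for the exact barycenter with the optimal dependence on $n_c$.

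\paragraph{Bias reduction}
The barycenter is a nonlinear function of the spectra, so a plug-in estimator has a bias that does not average out over domains. For distributions on the line, debiasing before averaging is used in \cite{regimes}. We borrow from Stefanski \cite{stefanski} the idea that complex noise can remove the bias of a holomorphic function. We produce this noise with weights built from the zeros of the truncated exponential series. These zeros are classical \cite{szego} and also serve as complex time steps in numerical integration \cite{orendt}; we claim no novelty for the weights. General bias reduction for covariance functionals \cite{kz} needs bounded derivatives with respect to the operator norm. We have no dimension-free bound of that kind for the barycenter, and the main work of this paper is to do without one.

\paragraph{Contributions}
\begin{itemize}
\item An operator-norm concentration bound for an estimator of the mapping to the exact barycenter (Theorem~\ref{thm:main}). It needs a signal length linear in $n_c$, and the variance due to the sources decays like $n_d^{-1/2}$.
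\item Lower bounds for all estimators (Theorem~\ref{thm:lower}), which give minimax rates up to constants, both for finite memory and under the decay assumption of \cite{stma} (Corollary~\ref{cor:minimax}).
\item A correction to \eqref{eq:old}: its bias term cannot hold for the Welch estimator (Proposition~\ref{prop:old}). The estimator studied here does have an exponentially small bias.
\end{itemize}
Table~\ref{tab:compare} summarizes the comparison.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Result & Barycenter & Variance due to the sources & Length required\\
\hline\hline
\cite[Theorem 12]{stma} & one iteration & $\sqrt{fn_c/n_\ell}$ & $fn_c$\\
\cite{lamperski} with Frobenius stability & exact & $\sqrt{fn_c^2/n_\ell}$ & $fn_c^2$\\
\hline
Theorem~\ref{thm:main} & exact & $\sqrt{fn_c/(n_dn_\ell)}$ & $fn_c$\\
Theorem~\ref{thm:lower} (lower bound) & exact & $\sqrt{fn_c/(n_dn_\ell)}$ & \\
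\hline
\end{tabular}
\caption{Operator-norm guarantees, without logarithms and condition numbers.}
\label{tab:compare}
\end{table}

\paragraph{Paper outline}
Section~\ref{sec:ot} sets up the model and the mapping to be estimated. Section~\ref{sec:complex} extends the mapping and the barycenter to complex matrices and defines the cross-PSD estimator. Section~\ref{sec:main} gives the algorithm and the bounds. All proofs are in the Supplementary Materials.

\paragraph{Notations}
The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\langle Z,Z'\rangle=\re\tr(Z^*Z')$, where $Z^*$ is the conjugate transpose. For a square matrix, $\re Z=(Z+Z^*)/2$ and $\im Z=(Z-Z^*)/(2i)$ are Hermitian. The Loewner order is $\preceq$. The letters $C,c$ denote positive absolute constants that may change from line to line. Sources are indexed by $k\in\{1,\dots,n_d\}$ and the target by $t$.

\section{Optimal Transport between stationary signals}\label{sec:ot}

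We first recall the Gaussian formulas, then state the signal model, and finally explain why the original estimator has to be modified.

\subsection{Monge mapping and barycenter for Gaussian distributions}

For Hermitian positive definite $B$ and $S$, the Monge mapping from covariance $B$ to covariance $S$ is the positive definite solution $T$ of $TBT=S$, namely
\begin{equation}\label{eq:T}
T(B,S)=S^{1/2}\big(S^{1/2}BS^{1/2}\big)^{-1/2}S^{1/2}=\frac2\pi\int_0^\infty\big(B+\lambda^2S^{-1}\big)^{-1}d\lambda .
\end{equation}
The barycenter of $S=(S_1,\dots,S_{n_d})$ is the unique positive definite solution $B$ of
\begin{equation}\label{eq:bary}
G(B,S):=\frac1{n_d}\sum_{k=1}^{n_d}T(B,S_k)-I=0,
\end{equation}
or equivalently of $B=\frac1{n_d}\sum_k(B^{1/2}S_kB^{1/2})^{1/2}$ \cite{agueh,bjl19}. If $aI\preceq S_k\preceq bI$ for all $k$, the second form gives $\sqrt a\,B^{1/2}\preceq B\preceq\sqrt b\,B^{1/2}$, hence $aI\preceq B\preceq bI$.

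\subsection{Signal model and exact Monge Alignment}

We treat two models together. In the \emph{periodic} model of \cite{stma}, time runs over $\mathbb G=\mathbb Z/n_\ell\mathbb Z$ and the set of frequencies is $\Omega=\{2\pi j/n_\ell:0\le j<n_\ell\}$. In the \emph{non-periodic} model, $\mathbb G=\mathbb Z$ and $\Omega=[0,2\pi]$. We write $|h|$ for the distance from $h$ to $0$ in $\mathbb G$, and $\|Z\|_\infty=\sup_{\omega\in\Omega}\|Z(\omega)\|$. Each source is observed at times $1,\dots,n_\ell$ and the target at times $1,\dots,n_t$, with $n_t\le n_\ell$ in the periodic model.

\begin{assumption}\label{ass}
Each domain $k\in\{1,\dots,n_d,t\}$ is a centered stationary Gaussian process $(x_{k,s})_{s\in\mathbb G}$ in $\mathbb R^{n_c}$, with summable correlations $R_{k,h}=\E[x_{k,s+h}x_{k,s}^\top]$. Its cross-PSD satisfies
\[
I\preceq Q_k(\omega):=\sum_{h\in\mathbb G}R_{k,h}e^{-ih\omega}\preceq\kappa I\qquad(\omega\in\Omega).
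\]
The source domains are independent of each other.
\end{assumption}

The lower bound $I$ is a normalization, since a common rescaling of all signals does not change the Monge mapping. Let $\overline Q(\omega)$ be the barycenter of $Q_1(\omega),\dots,Q_{n_d}(\omega)$. We want to estimate the filter with frequency response
\[
A(\omega)=T\big(Q_t(\omega),\overline Q(\omega)\big).
\]
In the periodic model this is the Monge mapping on $\mathbb R^{n_cn_\ell}$ from the target to the Wasserstein barycenter, by the block-diagonalization in \cite[Section 3]{stma}. In both models, $\|\widehat A-A\|_\infty$ is the operator norm of the difference of the two filters.

\subsection{Two limits of the original estimator}

\begin{proposition}[Errors that do not vanish]\label{prop:old}
Let $n_c=1$. Let $\widehat A^W$ be computed as in \cite{stma}, from Welch estimates with a real unit-norm window of length $f$ and one barycenter iteration. Fix $f$ and let $n_\ell=n_t\to\infty$.
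\begin{enumerate}
\item For two white sources of variances $1$ and $9$ and a white target of variance $1$, $\widehat A^W(0)\to20^{1/4}$ in probability, whereas $A(0)=2$.
\item For white sources of variance $1$ and $Q_t(\omega)=1+\frac12\cos\omega$, the limit in probability of $\widehat A^W(0)-A(0)$ is at least $1/(4(f+1)^2)$.
\end{enumerate}
\end{proposition}

In the second example $A^{(1)}=A$, and the correlations decay with $\rho=1/4$. The right side of \eqref{eq:old} tends to $\mathcal O(4^{-f})$, so its bias term is too small for the Welch estimator, whatever the window.

\section{Complex Monge mapping, barycenter and cross-PSD}\label{sec:complex}

Our cross-PSD estimates will not be Hermitian. This section extends the mapping and the barycenter to such inputs, and then defines the estimates.

\subsection{Complex mapping and barycenter}

Consider the compact convex set
\[
\cD=\Big\{Z\in\mathbb C^{n_c\times n_c}:\ \tfrac12I\preceq\re Z\preceq\tfrac{3\kappa}2I,\ \ \|\im Z\|\le\tfrac14\Big\}.
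\]
The Frobenius projection $\Pi$ onto $\cD$ clips the eigenvalues of $\re Z$ and of $\im Z$ separately. We extend $T$ by the integral in \eqref{eq:T}, as in Drury's geometric mean of accretive matrices \cite{drury}. The next two statements are complex versions of the strong convexity and the projected gradient method of \cite{bjl18}.

\begin{proposition}[Complex mapping]\label{prop:T}
The function $T$ is holomorphic on a neighborhood of $\cD\times\cD$. For $B,B',S,S'\in\cD$, and for $\|\cdot\|_\bullet$ either the operator or the Frobenius norm,
\begin{align}
\|T(B,S)-T(B',S')\|_\bullet&\le2\kappa^{1/2}\|B-B'\|_\bullet+8\kappa^{3/2}\|S-S'\|_\bullet,\label{eq:Tlip}\\
\langle T(B,S)-T(B',S),B-B'\rangle&\le-\frac{1}{20\kappa^{3/2}}\|B-B'\|_F^2.\label{eq:Tmon}
\end{align}
\end{proposition}

\begin{lemma}[Complex barycenter]\label{lem:B}
For $S\in\cD^{n_d}$, the map
\begin{equation}\label{eq:iter}
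B\longmapsto\Pi\Big(B+\frac{G(B,S)}{80\kappa^{5/2}}\Big)
\end{equation}
is a contraction of $(\cD,\|\cdot\|_F)$ with factor $(1-1/(1600\kappa^4))^{1/2}$. Its fixed point $\cB(S)$ has the following properties.
\begin{enumerate}
\item If all $S_k$ are Hermitian, then $\cB(S)$ is their barycenter.
\item $\|\cB(S)-\cB(S')\|_F\le\frac\Lambda{n_d}\sum_k\|S_k-S_k'\|_F$, where $\Lambda=160\kappa^3$.
\item If all $S_k$ and $\cB(S)$ lie in the interior of $\cD$, then $\cB$ is holomorphic near $S$.
\item Transposing every $S_k$ transposes $\cB(S)$.
\end{enumerate}
\end{lemma}

\subsection{Cross-PSD estimation with complex weights}

For $m\ge1$, define $z_1,\dots,z_m\in\mathbb C$ by the polynomial identity
\begin{equation}\label{eq:weights}
\prod_{j=1}^m(1+z_j\zeta)=\sum_{r=0}^m\frac{\zeta^r}{r!}.
\end{equation}
For example, $m=2$ gives $(1\pm i)/2$. These weights are no larger than a constant times the uniform weights, and they make every polynomial of degree at most $m$ unbiased.

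\begin{lemma}[Complex weights]\label{lem:weights}
We have $\sum_jz_j=1$ and $|z_j|\le4/m$. Let $\xi_1,\dots,\xi_m$ be i.i.d.\ centered complex random vectors with all moments finite. If $p$ is a holomorphic polynomial of degree at most $m$, then $\E\,p(\sum_jz_j\xi_j)=p(0)$.
\end{lemma}

Given a signal $X=[x_1,\dots,x_n]$ and a number of lags $f\le n/3$, let $m=\lfloor n/(3f)\rfloor$. For $1\le j\le m$ and $0\le h<f$, set
\[
\widehat R^{(j)}_h=\frac1f\sum_{s=1}^fx_{3f(j-1)+s+h}\,x_{3f(j-1)+s}^\top,\qquad\widehat R^{(j)}_{-h}=\big(\widehat R^{(j)}_h\big)^\top.
\]
The estimator is a weighted average over the $m$ segments:
\begin{equation}\label{eq:psd}
\widetilde Q(\omega)=\sum_{j=1}^mz_jP^{(j)}(\omega),\qquad P^{(j)}(\omega)=\sum_{|h|<f}\widehat R^{(j)}_he^{-ih\omega}.
\end{equation}
Its mean is the truncated cross-PSD $Q^f(\omega)=\sum_{|h|<f}R_he^{-ih\omega}$. Collecting the coefficients of the products $x_sx_{s'}^\top$, we write $\widetilde Q(\omega)=XM(\omega)X^\top$ with a deterministic $M(\omega)\in\mathbb C^{n\times n}$. The next bound follows the approach of \cite{lamperski}.

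\begin{lemma}[Cross-PSD concentration]\label{lem:psd}
Let $U,V\in\mathbb R^{n_c\times n}$ be linear functions of a standard Gaussian vector $g$, with $\|U\|_F\le\sigma_U\|g\|_2$ and $\|V\|_F\le\sigma_V\|g\|_2$. Let $n_c+\log f\le u\le m$. With probability at least $1-e^{-u}$, for all real $\omega$,
\[
\big\|UM(\omega)V^\top-\E[UM(\omega)V^\top]\big\|\le C_0\sigma_U\sigma_V\sqrt{\frac um},\qquad
\max\big\{\|UM(\omega)\|,\|M(\omega)U^\top\|\big\}\le\frac{C_0\sigma_U}{\sqrt m},
\]
where $C_0\ge1$ is an absolute constant.
\end{lemma}

\section{Multi-source adaptation with the exact barycenter}\label{sec:main}

We now assemble the estimator, discuss its cost, and state the upper and lower bounds.

\subsection{Algorithm}

\paragraph{Train-time}
Compute $\widetilde Q_k$ from each source by \eqref{eq:psd}, with $f$ lags, and store
\[
\widehat B(\omega)=\re\,\cB\big(\Pi\widetilde Q_1(\omega),\dots,\Pi\widetilde Q_{n_d}(\omega)\big).
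\]
The Hermitian part is taken only after the barycenter has been computed.

\paragraph{Test-time}
Compute $\widetilde Q_t$ from the target by \eqref{eq:psd}, with $f_t\le n_t/3$ lags, and set
\[
\widehat Q_t(\omega)=\re\,\Pi\widetilde Q_t(\omega),\qquad\widehat A(\omega)=T\big(\widehat Q_t(\omega),\widehat B(\omega)\big).
\]
This step uses no source data. The matrix $\widehat A(\omega)$ is Hermitian positive definite. Since $\widetilde Q_k(-\omega)=\widetilde Q_k(\omega)^\top$, Lemma~\ref{lem:B} gives $\widehat A(-\omega)=\widehat A(\omega)^\top$, so the filter is real.

\subsection{Computational aspects}

The weighted correlations cost $\mathcal O(n_dn_c^2n_\ell f)$ operations. We have $T(B,S)=(SB)^{-1/2}S$ with the principal square root, so one iteration of \eqref{eq:iter} costs $\mathcal O(n_dn_c^3)$ per frequency. Accuracy $\eta$ is reached after $\mathcal O(\kappa^4\log(2\kappa n_c/\eta))$ iterations. The short filters of \cite{stma} use only the $f$ frequencies $2\pi j/f$, and the proof of \eqref{eq:old} concerns the error at those frequencies. The bounds below hold at all frequencies.

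\subsection{Concentration bound}

Define the truncation errors
\[
\beta=\max_{k\le n_d}\|Q_k-Q_k^f\|_\infty,\qquad\beta_t=\|Q_t-Q_t^{f_t}\|_\infty .
\]
Under the assumption $\|R_{k,h}\|\le\gamma\rho^{|h|}$ of \cite{stma}, they are at most $2\gamma\rho^f/(1-\rho)$ and $2\gamma\rho^{f_t}/(1-\rho)$. The theorem itself needs no decay rate.

\begin{theorem}[Concentration bound for the exact barycenter]\label{thm:main}
Let Assumption~\ref{ass} hold, let $\delta\in(0,1)$, and put $L=n_c+\log(fn_d/\delta)$ and $L_t=n_c+\log(f_t/\delta)$. There is an absolute constant $C$ such that, if
\begin{equation}\label{eq:length}
n_\ell\ge C\kappa^{14}fL,
\end{equation}
then with probability at least $1-\delta$,
\begin{align}
\|\widehat B-\overline Q\|_\infty&\le C\bigg(\kappa^3\sqrt{n_c}\,\beta+\kappa^7\sqrt{\frac{fL}{n_dn_\ell}}\bigg),\label{eq:mainB}\\
\|\widehat A-A\|_\infty&\le C\bigg(\underbrace{\kappa^{1/2}\beta_t+\kappa^{9/2}\sqrt{n_c}\,\beta}_{\text{bias}}
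+\underbrace{\kappa^{3/2}\sqrt{\frac{f_tL_t}{n_t}}}_{\text{target variance}}
+\underbrace{\kappa^{17/2}\sqrt{\frac{fL}{n_dn_\ell}}}_{\text{source variance}}\bigg).\label{eq:mainA}
\end{align}
\end{theorem}

In the setting of \cite{stma}, where $n_t=n_\ell$ and $f_t=f$, we have $L/n_d\le L_t$. The exact mapping is then estimated with the variance that \eqref{eq:old} gives for its one-step surrogate. The barycenter is estimated with the variance of a single recording of length $n_dn_\ell$, although the sources have different distributions. The factor $\sqrt{n_c}$ in the bias is offset by taking $\log n_c/(2\log(1/\rho))$ more lags.

The two special cases of \cite{stma} are included. Taking $f=f_t=1$ gives the spatial alignment, with no bias for signals that are white in time. Applying the theorem to each channel, with $\delta/n_c$ in place of $\delta$, gives the temporal alignment.

\paragraph{Idea of the proof}
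The weights remove the bias of $\cB$ only if $\cB$ is holomorphic along the noise. Lemma~\ref{lem:B} guarantees this for noise of operator norm about $n_c^{-1/2}$, whereas \eqref{eq:length} allows noise of constant size. We therefore multiply the noise by a complex number $\zeta$ and let $|\zeta|$ grow. Frobenius stability is enough to show that the solution stays close to its mean in operator norm. While that mean is close to the true barycenter, the solution is inside $\cD$, hence holomorphic. The weights then force the mean to be closer still, so it can never leave.

\paragraph{Unknown spectral bounds}
The scale and the value of $\kappa$ can be read from the data. Let $n_t=n_\ell$ and $f_t=f$, let $a$ and $b=\kappa a$ be the best constants in $aI\preceq Q_k\preceq bI$, and suppose the truncation errors are at most $a/4$. Under \eqref{eq:length}, Lemma~\ref{lem:psd} gives $\|\widetilde Q_k-Q_k\|_\infty\le a/2$ for all domains with probability $1-\delta/2$. Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of all the $\re\widetilde Q_k(\omega)$, and use the powers of two $\widehat a\in(\lambda_-/4,\lambda_-/2]$ and $\widehat b\in[2\lambda_+,4\lambda_+)$. Then $(\widehat a,\widehat b)$ is one of at most nine deterministic valid pairs, each with ratio at most $48\kappa$. A union bound gives the theorem with a larger $C$.

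\subsection{Lower bound and minimax rates}

Let $\mathcal F_f$ be the set of models satisfying Assumption~\ref{ass} with $R_{k,h}=0$ for $|h|\ge f$. Let $\mathcal F_{\gamma,\rho}$ be the set of those with $\|R_{k,h}\|\le\gamma\rho^{|h|}$. The next result shows that both variance terms are necessary.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $n_t,n_\ell\ge8f$, and define $r(n)=c\min\{1,\kappa-1,\sqrt{f(n_c+\log f)/n}\}$ with a small absolute constant $c$. For all estimators $\check A$ and $\check B$,
\[
\sup_{\mathcal F_f}\Prob\Big(\|\check A-A\|_\infty\ge r\big(\min\{n_t,n_dn_\ell\}\big)\Big)\ge\frac17,\qquad
\sup_{\mathcal F_f}\Prob\Big(\|\check B-\overline Q\|_\infty\ge r(n_dn_\ell)\Big)\ge\frac17 .
\]
\end{theorem}

Let $\mathfrak M(\mathcal F)$ be the infimum of the numbers $r$ for which some estimator satisfies $\|\check A-A\|_\infty\le r$ with probability at least $9/10$ in every model of $\mathcal F$.

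\begin{corollary}[Minimax rates]\label{cor:minimax}
Fix $\kappa>1$.
\begin{enumerate}
\item Suppose that \eqref{eq:length} holds with $\delta=1/10$, that $n_t\ge8f$, and that $n_t\le n_\ell$ or $\log n_d\le n_c+\log f$. Then, with constants depending only on $\kappa$,
\[
\mathfrak M(\mathcal F_f)\asymp\min\bigg\{1,\sqrt{f(n_c+\log f)\Big(\frac1{n_t}+\frac1{n_dn_\ell}\Big)}\bigg\}.
\]
\item Fix $\gamma>1$ and $\rho,\alpha\in(0,1)$, and let $n_t=n_\ell=n\ge3$. Suppose that $n\ge C_*(n_c+\log n_d)\log n$ and $n_d\log(n/n_c)\ge\alpha\log n$. Then, with $C_*$ and the implied constants depending only on $\kappa,\gamma,\rho,\alpha$,
\[
\mathfrak M(\mathcal F_{\gamma,\rho})\asymp\sqrt{\frac{\big(n_c+\log\log(n/n_c)\big)\log(n/n_c)}{n}} .
\]
\end{enumerate}
The estimator $\widehat A$ attains both rates.
\end{corollary}

The last condition in part 2 holds for any number of sources when $n_c\le n^{1-\alpha}$. It also holds whenever $n_d\ge\log n$.

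\section{Conclusions}

The Monge mapping to the exact Wasserstein barycenter can be estimated in operator norm at the minimax rate, from signals whose length is linear in the number of channels. The variance due to the sources is that of their pooled length, and the test-time step still needs only the stored barycenter.

Some limits remain. The guarantee concerns a modified estimator, which we have not evaluated on data. The powers of $\kappa$ in the source terms are larger than in \cite{stma} and have not been optimized. Under geometric decay, with few sources and $n_c=n^{1-o(1)}$, our upper and lower bounds can differ by a factor of order up to $\sqrt{\log n}$.

\section{Supplementary Materials}

We use the following standard facts, in which $g$ is a standard Gaussian vector and $y>0$.
\begin{itemize}
\item[(F1)] \emph{Gaussian concentration} \cite[Chapter 3]{massart}. If $\varphi$ is real and $\sigma$-Lipschitz, then $\operatorname{Var}\varphi(g)\le\sigma^2$ and $\Prob(\varphi(g)-\E\varphi(g)>\sigma\sqrt{2y})\le e^{-y}$.
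\item[(F2)] \emph{Hanson--Wright inequality} \cite[Chapter 6]{vershynin}, applied to real and imaginary parts. For a complex matrix $Z$, $|g^\top Zg-\tr Z|\le C(\|Z\|_F\sqrt y+\|Z\|y)$ with probability at least $1-4e^{-y}$.
\item[(F3)] \emph{Hypercontractivity} \cite[Chapter 5]{janson}. A complex polynomial $\psi$ in $g$ of degree at most $2j$ satisfies $\|\psi\|_{L^4}\le3^j\|\psi\|_{L^2}$.
\item[(F4)] \emph{Nets} \cite[Chapter 4]{vershynin}. There is a set $\mathcal N$ of at most $9^{2n_c}$ unit vectors of $\mathbb C^{n_c}$ such that $\|Z\|\le2\max_{v,w\in\mathcal N}\re(v^*Zw)$ for $n_c\times n_c$ matrices, and $\|Z\|\le2\max_{v\in\mathcal N}\|v^*Z\|_2$ for matrices with $n_c$ rows.
\item[(F5)] \emph{Bernstein's inequality.} A matrix trigonometric polynomial $Z$ of degree less than $f$ satisfies $\sup\|Z'\|\le f\sup\|Z\|$. Hence $\sup\|Z\|$ is at most twice its maximum over any $8f$ or more equally spaced frequencies.
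\end{itemize}

\subsection{Proof of Proposition~\ref{prop:old}: errors that do not vanish}

The signals have finite memory, so each Welch estimate converges in probability to its mean. In the first example the barycenter is $((1+3)/2)^2=4$, while one iteration from the mean $5$ gives $(\sqrt5+\sqrt{45})/2=\sqrt{20}$. Taking square roots gives the two mappings.

In the second example, the Welch estimate of $Q_t(0)=3/2$ with window $w$ has mean $1+\frac12\sum_sw_sw_{s+1}$. The top eigenvalue of the path graph gives
\[
\sum_sw_sw_{s+1}\le\cos\frac\pi{f+1}\le1-\frac2{(f+1)^2}.
\]
The mean is thus at most $3/2-(f+1)^{-2}$. The claim follows because $x\mapsto x^{-1/2}$ has slope below $-1/4$ on $(0,3/2]$. \qed

\subsection{Proof of Proposition~\ref{prop:T}: complex mapping}

Call $Z$ \emph{sectorial} if $P=\re Z$ is positive definite and $\pm\im Z\preceq P/2$. Elements of $\cD$ are sectorial, and so are positive combinations of sectorial matrices. A sectorial matrix can be written $Z=P^{1/2}(I+iK)P^{1/2}$ with $K$ Hermitian and $\|K\|\le1/2$. Then $Z^{-1}=P^{-1/2}(I+K^2)^{-1}(I-iK)P^{-1/2}$, so $Z^{-1}$ is sectorial and
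\begin{equation}\label{eq:sector}
\tfrac45P^{-1}\preceq\re(Z^{-1})\preceq P^{-1},\qquad\|Z^{-1}\|\le\|P^{-1}\|.
\end{equation}
For $S\in\cD$ this gives $\frac1{2\kappa}I\preceq\re(S^{-1})\preceq2I$ and $\|S^{-1}\|\le2$. For $B\in\cD$, the eigenvalues of $\re(B+\lambda^2S^{-1})$ therefore lie between $(\kappa+\lambda^2)/(2\kappa)$ and $2(\kappa+\lambda^2)$. By \eqref{eq:sector} again, $W_\lambda=(B+\lambda^2S^{-1})^{-1}$ is sectorial, with
\[
\|W_\lambda\|\le\frac{2\kappa}{\kappa+\lambda^2},\qquad\re W_\lambda\succeq\frac{2}{5(\kappa+\lambda^2)}I .
\]
The integral in \eqref{eq:T} converges locally uniformly on the open set where $\re B$ and $\re S$ are positive definite. So $T$ is holomorphic there, and
\[
D_BT[H]=-\frac2\pi\int_0^\infty W_\lambda HW_\lambda\,d\lambda,\qquad
D_ST[H]=\frac2\pi\int_0^\infty\lambda^2W_\lambda S^{-1}HS^{-1}W_\lambda\,d\lambda .
\]
We have
\[
\frac2\pi\int_0^\infty\frac{d\lambda}{(\kappa+\lambda^2)^2}=\frac1{2\kappa^{3/2}},\qquad\frac2\pi\int_0^\infty\frac{\lambda^2\,d\lambda}{(\kappa+\lambda^2)^2}=\frac1{2\kappa^{1/2}}.
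\]
The two derivatives thus have norms at most $2\kappa^{1/2}$ and $8\kappa^{3/2}$. Since $\cD$ is convex, \eqref{eq:Tlip} follows.

Now write $W_\lambda=P^{1/2}(I+iK)P^{1/2}$ and $\widetilde H=P^{1/2}HP^{1/2}$. Then
\[
\langle H,W_\lambda HW_\lambda\rangle=\|\widetilde H\|_F^2-\tr(\widetilde H^*K\widetilde HK)\ge\frac34\|\widetilde H\|_F^2\ge\frac{3\|H\|_F^2}{25(\kappa+\lambda^2)^2}.
\]
Hence $\langle H,D_BT[H]\rangle\le-\frac3{50}\kappa^{-3/2}\|H\|_F^2$. Integrating from $B'$ to $B$ gives \eqref{eq:Tmon}. \qed

\subsection{Proof of Lemma~\ref{lem:B}: complex barycenter}

Let $\mu=1/(20\kappa^{3/2})$, so that the step in \eqref{eq:iter} is $\tau=\mu/(4\kappa)$. The projection is $1$-Lipschitz. By Proposition~\ref{prop:T}, the map \eqref{eq:iter} multiplies squared distances by at most $1-2\tau\mu+4\kappa\tau^2=1-1/(1600\kappa^4)$. Its fixed point $B$ is characterized by
\begin{equation}\label{eq:vi}
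\langle G(B,S),Z-B\rangle\le0\quad\text{for all }Z\in\cD .
\end{equation}

(1) The barycenter of Hermitian elements of $\cD$ belongs to $\cD$ and satisfies $G=0$.

(2) Let $B=\cB(S)$ and $B'=\cB(S')$. Adding the two instances of \eqref{eq:vi} gives $\langle G(B,S)-G(B',S'),B-B'\rangle\ge0$. With \eqref{eq:Tmon} and \eqref{eq:Tlip}, this yields
\[
\mu\|B-B'\|_F^2\le\langle G(B',S)-G(B',S'),B-B'\rangle\le\frac{8\kappa^{3/2}}{n_d}\sum_k\|S_k-S_k'\|_F\,\|B-B'\|_F .
\]

(3) By (2), $\cB(S')$ is interior for $S'$ near $S$, so \eqref{eq:vi} gives $G(\cB(S'),S')=0$. The derivative $D_BG$ is invertible by \eqref{eq:Tmon}. By the holomorphic implicit function theorem, this continuous solution is holomorphic.

(4) Both $T$ and $\Pi$ commute with transposition. \qed

\subsection{Proof of Lemma~\ref{lem:weights}: complex weights}

Taking logarithms in \eqref{eq:weights} gives $\sum_j\log(1+z_j\zeta)=\zeta+\mathcal O(\zeta^{m+1})$. Hence $\sum_jz_j=1$ and $\sum_jz_j^r=0$ for $2\le r\le m$. If $|\zeta|\le m/4$, then
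\[
\Big|\sum_{r>m}\frac{\zeta^r}{r!}\Big|\le4^{-m}e^m<e^{-m/4}\le|e^\zeta|,
\]
because $e^{5/4}<4$. So the polynomial \eqref{eq:weights} has no zero in this disc, and $|z_j|\le4/m$.

Let $\ell$ be a complex linear form. As formal power series, $\log\E e^{\zeta\ell(\xi_1)}=\sum_{r\ge2}c_r\zeta^r$ for some coefficients $c_r$. By independence,
\[
\log\E\exp\Big(\zeta\,\ell\Big(\sum_jz_j\xi_j\Big)\Big)=\sum_{r\ge2}c_r\Big(\sum_jz_j^r\Big)\zeta^r=\mathcal O(\zeta^{m+1}).
\]
Thus $\E[\ell(\sum_jz_j\xi_j)^r]=0$ for $1\le r\le m$. The $r$-th powers of linear forms span the homogeneous polynomials of degree $r$, which proves the claim. \qed

\subsection{Proof of Lemma~\ref{lem:psd}: cross-PSD concentration}

The matrix $M(\omega)$ is block diagonal. Its $j$-th block has $f(2f-1)$ nonzero entries, each of modulus $|z_j|/f\le4/(mf)$, so this block has Frobenius norm at most $6/m$. Hence
\[
\|M(\omega)\|\le6/m,\qquad\|M(\omega)\|_F\le6/\sqrt m .
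\]
Fix $\omega$ and unit vectors $v,w$. We can write $U^\top\bar v=\Gamma_Ug$ and $V^\top w=\Gamma_Vg$, with complex matrices satisfying $\|\Gamma_U\|\le\sigma_U$ and $\|\Gamma_V\|\le\sigma_V$. Then $v^*UMV^\top w=g^\top\Gamma_U^\top M\Gamma_Vg$. By (F2), this is within $C\sigma_U\sigma_V(\sqrt{y/m}+y/m)$ of its mean, except with probability $4e^{-y}$.

Next, $\|v^*UM\|_2=\|M^\top\Gamma_Ug\|_2$ has mean at most $6\sigma_U/\sqrt m$ and is $6\sigma_U/m$-Lipschitz in $g$. By (F1) it is at most $6\sigma_U(m^{-1/2}+\sqrt{2y}/m)$, except with probability $e^{-y}$. The same holds with $M^\top$ in place of $M$.

Take $y=Cu$ and a union bound over $v,w\in\mathcal N$ and $8f$ equally spaced frequencies. Since $n_c+\log f\le u\le m$, (F4) and (F5) give the result. \qed

\subsection{Proof of Theorem~\ref{thm:main}: concentration bound for the exact barycenter}

We first prove \eqref{eq:mainB} with probability $1-\delta/2$. We always have $\|\widehat B-\overline Q\|_\infty\le2\kappa$, so we may assume $\beta\le1/4$. Let $m=\lfloor n_\ell/(3f)\rfloor$, let $C_1\ge2^{13}$ be a large absolute constant, and set
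\[
q=\lceil C_1\Lambda^2L\rceil,\qquad u=10^4\Lambda^2q,\qquad\varepsilon=2C_0\kappa\sqrt{u/m}.
\]
Since $\Lambda=160\kappa^3$, we have $\varepsilon\le C\kappa^7\sqrt{fL/n_\ell}$. With a large enough constant in \eqref{eq:length}, it follows that
\[
\varepsilon\le1/16,\qquad q\le u\le m .
\]
Note also that $n_de^{-u}\le e^{-9q}$.

\subsubsection{Reduction to independent segments}

Let $X_k$ be the data matrix of source $k$ and $\Sigma_k$ the covariance of its vectorization. Let $\Sigma_k^\circ$ be obtained from $\Sigma_k$ by setting the correlations at lags $|h|\ge f$ to zero. These matrices are compressions of the convolution operators with symbols $Q_k$ and $Q_k^f$. Therefore
\[
I\preceq\Sigma_k\preceq\kappa I,\qquad\|\Sigma_k-\Sigma_k^\circ\|\le\beta,\qquad\tfrac34I\preceq\Sigma_k^\circ\preceq2\kappa I .
\]
The inequality $\|S^{1/2}-S'^{1/2}\|\le\|S-S'\|/(\lambda_{\min}(S)^{1/2}+\lambda_{\min}(S')^{1/2})$ of \cite{schmitt} then gives $\|\Sigma_k^{1/2}-(\Sigma_k^\circ)^{1/2}\|\le\beta$.

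Write $\operatorname{vec}X_k=\Sigma_k^{1/2}g_k$, so that $g=(g_1,\dots,g_{n_d})$ is standard Gaussian. Define $X_k^\circ$ by $\operatorname{vec}X_k^\circ=(\Sigma_k^\circ)^{1/2}g_k$, and let $\widetilde Q_k^\circ=X_k^\circ M(X_k^\circ)^\top$. Both $\widetilde Q_k$ and $\widetilde Q_k^\circ$ have mean $Q_k^f$, and
\begin{equation}\label{eq:split}
\widetilde Q_k-\widetilde Q_k^\circ=(X_k-X_k^\circ)MX_k^\top+X_k^\circ M(X_k-X_k^\circ)^\top .
\end{equation}
Apply Lemma~\ref{lem:psd} to the two terms, whose means cancel. With probability at least $1-2e^{-9q}$,
\begin{equation}\label{eq:coupling}
\max_k\|\widetilde Q_k-\widetilde Q_k^\circ\|_\infty\le2C_0\beta\sqrt{2\kappa}\sqrt{u/m}\le\beta .
\end{equation}

Define the normalized noise $N_k=(\widetilde Q_k^\circ-Q_k^f)/(8\varepsilon)$, and write $N=(N_k)_{k\le n_d}$ and $Q^f=(Q_k^f)_{k\le n_d}$. Segment $j$ uses only the times $3f(j-1)+\{1,\dots,2f-1\}$. Distinct segments are more than $f$ apart in $\mathbb G$, so the segments of $X_k^\circ$ are i.i.d. Since $\sum_jz_j=1$, at each $\omega$ we have $N(\omega)=\sum_jz_j\xi_j$ with i.i.d.\ centered $\xi_j$. Lemma~\ref{lem:weights} therefore applies to $N(\omega)$.

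\subsubsection{Fluctuations around the mean}

Let $\cE_0$ be the set of $g$ such that, for all $k$ and all real $\omega$,
\[
\|N_k(\omega)\|\le\tfrac18,\qquad\max\big\{\|X_k^\circ M(\omega)\|,\|M(\omega)(X_k^\circ)^\top\|\big\}\le C_0\sqrt{2\kappa/m}.
\]
Lemma~\ref{lem:psd} gives $\Prob(\cE_0^c)\le e^{-9q}$. For $\omega\in\Omega$, the matrices $Q_k^f(\omega)$ and their barycenter $\cB(Q^f(\omega))$ are Hermitian with spectrum in $[\frac34,\kappa+\frac14]$. Consequently,
\begin{equation}\label{eq:interior}
\text{a matrix at operator distance less than $\tfrac14$ from one of them is in the interior of $\cD$.}
\end{equation}
On $\cE_0$ we can thus define, for complex $|\zeta|\le1$ and $\omega\in\Omega$,
\[
Y(\zeta,\omega)=\cB\big(Q^f(\omega)+\zeta N(\omega)\big)-\cB\big(Q^f(\omega)\big).
\]
The value we need to bound is $Y(8\varepsilon,\cdot)=\cB(\widetilde Q^\circ)-\cB(Q^f)$.

Lemma~\ref{lem:B}(2) gives three Lipschitz bounds for $Y$ on $\cE_0$, in Frobenius norm and hence in operator norm.
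\begin{itemize}
\item In $\zeta$, the constant is $\Lambda\sqrt{n_c}/8$.
\item In $\omega$, the constant is $3\Lambda\kappa f^2\sqrt{n_c}$. Indeed, $\|R_{k,h}\|\le\kappa$ gives $\|(Q_k^f)'\|\le\kappa f^2$, and (F5) gives $\|N_k'\|\le f/8$.
\item In $g$, the constant is $\sigma=\Lambda/(4\sqrt{un_d})$. Indeed, for $g,g'\in\cE_0$, a splitting as in \eqref{eq:split} gives
\[
\|N_k(g)-N_k(g')\|_F\le\frac{2C_0\sqrt{2\kappa/m}\,\sqrt{2\kappa}}{8\varepsilon}\|g_k-g_k'\|_2=\frac{\|g_k-g_k'\|_2}{4\sqrt u},
\]
and $\frac1{n_d}\sum_k\|g_k-g_k'\|_2\le n_d^{-1/2}\|g-g'\|_2$.
\end{itemize}

Fix $\zeta$, $\omega$ and $v,w\in\mathcal N$. Extend $\re(v^*Yw)$ from $\cE_0$ to a $\sigma$-Lipschitz function $\varphi$ on the whole space. Since $\Prob(\cE_0)\ge1/2$, the variance bound in (F1) gives $|\E[\varphi\mid\cE_0]-\E\varphi|\le\sqrt2\,\sigma$. The tail bound with $y=10q$ then shows that, on $\cE_0$ and outside a set of probability $e^{-10q}$,
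\begin{equation}\label{eq:point}
\re\big(v^*(Y-\E[Y\mid\cE_0])w\big)\le(\sqrt2+\sqrt{20q})\,\sigma\le6\sigma\sqrt q\le\frac1{64\sqrt{n_d}} .
\end{equation}

The conditional mean inherits the Lipschitz bounds in $\zeta$ and $\omega$. So there is a deterministic grid of at most $(C\Lambda\kappa f^2\sqrt{n_cn_d})^3$ points $(\zeta,\omega)$ such that, on $\cE_0$, every value of $Y-\E[Y\mid\cE_0]$ is within $1/(32\sqrt{n_d})$ of its value at a grid point. For $C_1$ large, the size of the grid times $|\mathcal N|^2$ is at most $e^q$.

Let $\cE\subset\cE_0$ be the event on which \eqref{eq:point} holds for all grid points and all $v,w\in\mathcal N$. Then
\[
\Prob(\cE^c)\le2e^{-9q}\le e^{-8q}.
\]
By (F4), $\|Y-\E[Y\mid\cE_0]\|\le1/(16\sqrt{n_d})$ on $\cE$, for all $\zeta$ and $\omega$. Define the deterministic function $\nu(\zeta,\omega)=\E[Y(\zeta,\omega)\mid\cE]$. It also lies within $1/(16\sqrt{n_d})$ of $\E[Y\mid\cE_0]$, so
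\begin{equation}\label{eq:fluct}
\|Y(\zeta,\omega)-\nu(\zeta,\omega)\|\le\frac1{8\sqrt{n_d}}\qquad\text{on $\cE$, for all $|\zeta|\le1$ and $\omega\in\Omega$.}
\end{equation}
Moreover $\nu(0,\omega)=0$, and $\nu$ is $\Lambda\sqrt{n_c}/8$-Lipschitz in $\zeta$.

\subsubsection{Control of the mean by continuation}

Fix $\omega\in\Omega$ and drop it from the notation. Let $r$ be the largest number in $(0,1]$ such that $\|\nu(\zeta)\|\le1/16$ for all $|\zeta|\le r$. This number is deterministic. We show that $r=1$.

On $\cE$, \eqref{eq:fluct} gives $\|Y(\zeta)\|\le3/16<1/4$ for $|\zeta|\le r$. By \eqref{eq:interior} and Lemma~\ref{lem:B}(3), $Y$ is then holomorphic on $|\zeta|<r$. Let $\mathcal P_j$ be the homogeneous term of degree $j$ in the Taylor series of $\cB$ at $Q^f$; it is a deterministic holomorphic polynomial. The chain rule at $\zeta=0$ and Cauchy's inequalities give, on $\cE$,
\begin{equation}\label{eq:taylor}
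Y(\zeta)=\sum_{j\ge1}\zeta^j\mathcal P_j(N)\quad(|\zeta|<r),\qquad\|r^j\mathcal P_j(N)\|\le\tfrac14 .
\end{equation}

Let $1\le j\le q$ and let $v,w$ be unit vectors. The variable $\psi=r^jv^*\mathcal P_j(N)w$ is defined for every $g$, and is a polynomial in $g$ of degree at most $2j$. Since $j\le m$, Lemma~\ref{lem:weights} gives $\E\psi=0$. By \eqref{eq:taylor}, H\"older's inequality and (F3),
\[
\|\psi\|_{L^2}\le\tfrac14+\Prob(\cE^c)^{1/4}\|\psi\|_{L^4}\le\tfrac14+e^{-2q}3^q\|\psi\|_{L^2}\le\tfrac14+\tfrac12\|\psi\|_{L^2}.
\]
Thus $\|\psi\|_{L^2}\le1/2$, and
\[
\big|\E[\psi\mid\cE]\big|=\frac{|\E[\psi\mathbf 1_{\cE^c}]|}{\Prob(\cE)}\le2\|\psi\|_{L^2}\,\Prob(\cE^c)^{1/2}\le e^{-4q}.
\]
As $v$ and $w$ are arbitrary, $\|\E[r^j\mathcal P_j(N)\mid\cE]\|\le e^{-4q}$ for $1\le j\le q$.

Let $\eta\in(0,1)$ and $|\zeta|\le(1-\eta)r$. The series \eqref{eq:taylor} converges uniformly on $\cE$, so we may take conditional expectations term by term. This gives
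\begin{equation}\label{eq:mean}
\|\nu(\zeta)\|\le e^{-4q}\sum_{j=1}^q(1-\eta)^j+\frac14\sum_{j>q}(1-\eta)^j\le\frac{2e^{-\eta q}}\eta .
\end{equation}
Choose $\eta=1/(8\Lambda\sqrt{n_c})$. The right side is then at most $2/(\eta^2q)=128\Lambda^2n_c/q\le1/64$. By the Lipschitz bound, passing from radius $(1-\eta)r$ to radius $r$ changes $\nu$ by at most $\eta\Lambda\sqrt{n_c}/8=1/64$. Therefore $\|\nu(\zeta)\|\le1/32$ for all $|\zeta|\le r$. If $r<1$, the bound $1/16$ would extend to a larger disc, contradicting the definition of $r$. Hence $r=1$.

\subsubsection{Bound for the barycenter}

Apply \eqref{eq:mean} with $r=1$ and $\eta=1/2$. For $|\zeta|\le1/2$ we get $\|\nu(\zeta)\|\le4e^{-q/2}\le1/(8\sqrt{n_d})$, because $q\ge C_1(1+\log n_d)$. By \eqref{eq:fluct}, on $\cE$ the holomorphic function $Y$ is bounded by $1/(4\sqrt{n_d})$ on this disc, and it vanishes at $0$. Since $8\varepsilon\le1/2$, the Schwarz lemma, applied to each $v^*Yw$, gives
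\[
\|Y(8\varepsilon)\|\le\frac{4\varepsilon}{\sqrt{n_d}} .
\]
The event $\cE$ does not depend on $\omega$, so this holds at all frequencies simultaneously.

On $\cE$ we have $\Pi\widetilde Q_k^\circ=\widetilde Q_k^\circ$. Suppose that \eqref{eq:coupling} also holds. Taking Hermitian parts does not increase the norm, and $\Pi$ is $1$-Lipschitz in Frobenius norm. By Lemma~\ref{lem:B}(1) and (2),
\begin{align*}
\|\widehat B-\overline Q\|_\infty&\le\|\cB(\Pi\widetilde Q)-\cB(\widetilde Q^\circ)\|_\infty+\|\cB(\widetilde Q^\circ)-\cB(Q^f)\|_\infty+\|\cB(Q^f)-\cB(Q)\|_\infty\\
&\le2\Lambda\sqrt{n_c}\,\beta+\frac{4\varepsilon}{\sqrt{n_d}} .
\end{align*}
This is \eqref{eq:mainB}. The failure probability is at most $e^{-8q}+2e^{-9q}\le\delta/2$.

\subsubsection{Bound for the mapping}

Let $m_t=\lfloor n_t/(3f_t)\rfloor$, $u_t=n_c+\log(2f_t/\delta)$ and $e_t=\beta_t+C_0\kappa\sqrt{u_t/m_t}$.

If $e_t\le1/4$, then $u_t\le m_t$, and Lemma~\ref{lem:psd} gives $\|\widetilde Q_t-Q_t\|_\infty\le e_t$ with probability at least $1-\delta/2$. On this event $\widetilde Q_t\in\cD$, so $\|\widehat Q_t-Q_t\|_\infty\le e_t$. By \eqref{eq:Tlip},
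\[
\|\widehat A-A\|_\infty\le2\kappa^{1/2}e_t+8\kappa^{3/2}\|\widehat B-\overline Q\|_\infty ,
\]
and \eqref{eq:mainA} follows from \eqref{eq:mainB}.

In all cases $\widehat A(\omega)$ and $A(\omega)$ are positive definite, and the equation $TBT=S$ shows that their norms are at most $\sqrt{3\kappa}$. Hence
\begin{equation}\label{eq:trivial}
\|\widehat A-A\|_\infty\le\sqrt{3\kappa}.
\end{equation}
If $e_t>1/4$, this is at most $7\kappa^{1/2}e_t$, and \eqref{eq:mainA} holds as well. \qed

\subsection{Proof of Theorem~\ref{thm:lower}: lower bound}

We use Birg\'e's lemma \cite[Corollary 2.18]{massart}: for distributions $\Prob_0,\dots,\Prob_J$ and disjoint events $E_0,\dots,E_J$,
\begin{equation}\label{eq:birge}
\min_j\Prob_j(E_j)\le\max\bigg\{\frac{2e}{2e+1},\ \frac{\frac1J\sum_{j=1}^J\mathrm{KL}(\Prob_j,\Prob_0)}{\log(J+1)}\bigg\}.
\end{equation}

\paragraph{Hypotheses}
Let $\mathcal V$ be a maximal set of unit vectors of $\mathbb R^{n_c}$ with $|v^\top v'|\le1/2$ for $v\ne v'$. A uniform unit vector $w$ satisfies $\Prob(|v^\top w|>1/2)\le2e^{-n_c/8}$, so $|\mathcal V|\ge\max\{1,e^{n_c/8}/2\}$. For integers $0\le l\le f/2$, put $\omega_l=2\pi l/f$ and
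\[
\phi_l(\omega)=\frac{F(\omega-\omega_l)+F(\omega+\omega_l)}2,\qquad F(\omega)=\bigg|\frac1f\sum_{s=0}^{f-1}e^{is\omega}\bigg|^2 .
\]
Each $\phi_l$ is an even trigonometric polynomial of degree less than $f$, with values in $[0,1]$ and coefficients of modulus at most $1/f$. Moreover $\phi_l(\omega_l)\ge1/2$, and $\phi_{l'}(\omega_l)=0$ for $l'\ne l$.

For $0<\theta\le\min\{1,\kappa-1\}$, consider the cross-PSD $I$ and the $J$ cross-PSDs
\begin{equation}\label{eq:hyp}
I+\theta\,\phi_l(\omega)\,vv^\top,\qquad v\in\mathcal V,\quad0\le l\le f/2 .
\end{equation}
All of them are allowed in $\mathcal F_f$, and $\log(J+1)\ge c(n_c+\log f)$.

\paragraph{Separation}
For $v\ne v'$ we have $\|vv^\top-v'v'^\top\|\ge\sqrt3/2$. So two distinct members $Q,Q'$ of the family differ by at least $\theta/4$ at some $\omega_l$. By (F5), $\|Q-Q'\|_\infty\ge\theta/8$ in both models. Their spectra lie in $[1,2]$. The identities $Q-Q'=Q(Q'^{-1}-Q^{-1})Q'$ and $Z^2-Z'^2=Z(Z-Z')+(Z-Z')Z'$ give $\|Q-Q'\|\le8\|Q^{\pm1/2}-Q'^{\pm1/2}\|$. Hence the square roots, and the inverse square roots, are $\theta/64$-separated.

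\paragraph{Divergence}
Under \eqref{eq:hyp}, a signal of length $n$ has covariance $I+\Delta$, with $\Delta\succeq0$ and $\|\Delta\|_F^2\le2n\theta^2/f$. Its divergence from white noise is
\[
\tfrac12\tr\big(\Delta-\log(I+\Delta)\big)\le\tfrac14\|\Delta\|_F^2\le\frac{n\theta^2}{2f}.
\]

\paragraph{Conclusion}
Take all domains independent. In a first experiment, the sources are white and the target has cross-PSD $Q$ in the family. Then $A=Q^{-1/2}$, and the divergence bound holds with $n=n_t$. In a second experiment, the target is white and every source has cross-PSD $Q$. Then $\overline Q=Q$ and $A=Q^{1/2}$, and the divergence bound holds with $n=n_dn_\ell$.

In each experiment choose $\theta=\min\{1,\kappa-1,\sqrt{f\log(J+1)/n}\}$, so that the divergences are at most $\frac12\log(J+1)$. The events that the estimator is at distance less than $\theta/128$ from each candidate are disjoint. By \eqref{eq:birge}, one of them fails under its own distribution with probability at least $1/(2e+1)>1/7$. \qed

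\subsection{Proof of Corollary~\ref{cor:minimax}: minimax rates}

\paragraph{Finite memory}
Take $f_t=f$ and $\delta=1/10$, so that $\beta=\beta_t=0$ and $L_t\asymp n_c+\log f$. If $n_t\le n_\ell$, then $L/(n_dn_\ell)\le L_t/n_t$. If $\log n_d\le n_c+\log f$, then $L\le2L_t$. In both cases \eqref{eq:mainA} and \eqref{eq:trivial} give the upper bound. The lower bound is Theorem~\ref{thm:lower}.

\paragraph{Geometric decay}
Let $s=\log(n/n_c)$. By choosing $C_*$ large, we may assume that $s$ and $n$ exceed any given constant.

For the upper bound, take $f=\lceil\log n/\log(1/\rho)\rceil$ and $f_t=\lceil s/\log(1/\rho)\rceil$. Then \eqref{eq:length} holds with $\delta=1/10$, and $\beta_t+\sqrt{n_c}\,\beta\lesssim n_c/n$. The target variance is of the announced order $\sqrt{s(n_c+\log s)/n}$. For the source variance, it suffices to check that
\[
\frac{(n_c+\log\log n+\log n_d)\log n}{n_d}\lesssim s\,(n_c+\log s).
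\]
If $n_c\le\sqrt n$, this follows from $s\ge\frac12\log n$ and $\log n_d\le n_d$. If $n_c>\sqrt n$, then $\log n\le n_c$, and the left side is at most $2n_c\log n/n_d+\log n\le(2/\alpha+1)\,s\,n_c$.

For the lower bound, use the first experiment in the proof of Theorem~\ref{thm:lower}, with $f=\lceil s/(8\log(1/\rho))\rceil$. The set $\mathcal V$ is $1$-separated, so $\log(J+1)\le C(n_c+\log f)\le Cn_cf$. For large $s$ this gives
\[
\theta\le Cfe^{-s/2}\le\min\{\gamma-1,e^{-s/8}\}\le\min\{\gamma-1,\rho^{f-1}\}.
\]
The hypotheses \eqref{eq:hyp} then satisfy $\|R_0\|\le1+\theta\le\gamma$, and $\|R_h\|\le\theta\le\rho^{|h|}$ for $0<|h|<f$. They belong to $\mathcal F_{\gamma,\rho}$. Since $f\asymp s$, we obtain $\mathfrak M(\mathcal F_{\gamma,\rho})\gtrsim\sqrt{s(n_c+\log s)/n}$. \qed

\end{document}
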